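# The Price of Efficiency in Dissimilarity Bandits: A Tight √d Gap from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In dissimilarity bandits, a learner samples $K$ arms with $d$-dimensional observations to find the two whose means are farthest apart in a known seminorm. At constant confidence, the algorithm of Battellani et al. (2024) uses $\widetilde O(d\cdot HP)$ samples, where $HP$ is a gap-based index, whereas their lower bound has no factor $d$. We show that this factor can be statistically unnecessary and yet computationally unavoidable. Assuming one-way functions secure against polynomial-size circuits, we construct a polynomial-time computable norm for which $\widetilde O(K+\sqrt d\cdot HP)$ samples suffice, while every efficient algorithm needs $\Omega(d\cdot HP)$ on some instances. The source is a more basic separation: estimating a certain near-Euclidean norm of a Gaussian mean to constant accuracy takes $\Theta(\sqrt d)$ samples, but $\Theta(d)$ in polynomial time. No efficiently computable seminorm has a larger worst-case gap, up to logarithms. Under the same assumption, we determine all possible rational pairs of statistical and computational exponents. We also show that one-way functions are necessary for an estimation gap on efficiently samplable means. Finally, we prove an unconditional lower bound for algorithms that access the seminorm as a black box.

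## 1 INTRODUCTION

Fixed-confidence Best-Arm Identification (BAI) asks how many noisy observations are needed to certify an optimal choice. Its lower bounds are usually information-theoretic, and algorithms are designed in the hope of meeting them at a reasonable computational cost. This paper shows that the hope can fail in a simple setting, even when the optimal choice is easy to compute from the true means.

The setting is that of *dissimilarity bandits* (Battellani et al., 2024). Arm $i$ has an unknown mean $\mu_i\in\mathbb R^d$, and the learner seeks the pair maximizing $\|\mu_i-\mu_j\|$ for a given seminorm. Their `SED` algorithm is efficient whenever the seminorm can be evaluated and its Lipschitz constant is known. For a bounded Lipschitz constant, it uses $\widetilde O(HP\cdot\max\{d,\log(1/\delta)\})$ samples. Their lower bound is $\Omega(HP\cdot\log(1/\delta))$.

**Motivation** The factor $d$ is the cost of learning whole mean vectors, although only distances between them matter. Some norms can be estimated long before the vector can: the Euclidean norm needs only order $\sqrt d$ samples. This suggests replacing the sample mean by an estimator tailored to the dissimilarity, a direction that Battellani et al. leave open. Can such savings always be obtained efficiently, provided that the dissimilarity itself is easy to compute? If not, how much is lost?

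**Original Contributions** We prove the following. The first three items assume one-way functions.

- There is a polynomial-time norm, within any fixed factor $1+\eta$ of the Euclidean norm, whose estimation at a Gaussian mean takes $\Theta(\sqrt d)$ samples in general and $\Theta(d)$ samples efficiently (Theorem 4.3).
- For an associated dissimilarity, efficient BAI needs $\Omega(d\cdot HP)$ samples, although $\widetilde O(K+\sqrt d\cdot HP)$ suffice statistically. The lower bound covers polynomially many arms and any profile of gaps between an inverse polynomial and one (Theorems 3.6 and 4.4).
- A rational pair $(\alpha,\beta)$ occurs as the statistical and computational exponents of the dimension if and only if $0\le\alpha\le\beta\le\min\{1,\alpha+1/2\}$ (Theorem 5.1).
- An estimation gap on efficiently samplable means exists if and only if one-way functions exist (Theorem 5.2).
- For every seminorm whose Gaussian width is large relative to its Lipschitz constant, a black-box algorithm needs about as many samples as plug-in estimation, or exponentially many evaluations in the square of that ratio (Theorem 4.6).

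All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

**Notation** Let $Z\sim\mathcal N(0,I_d)$. For a nonzero seminorm, define its Lipschitz constant and Gaussian width by
$$b:=\max_{\|x\|_2=1}\|x\|,\qquad W:=\mathbb E\|Z\|.$$
We use the standard facts $\sqrt{2/\pi}\,b\le W\le b\sqrt d$, $\operatorname{Var}\|Z\|\le b^2$, and $\mathbb P(\|Z\|\le W-r)\le e^{-r^2/(2b^2)}$. We scale families of seminorms so that $b=\Theta(1)$, and we scale the noise level to one.

**Assumption 2.1.** *There are $K\ge3$ arms. Pulls are independent, and a pull of arm $i$ has mean $\mu_i$ and independent $1$-subgaussian components.*

Our upper bounds hold under this assumption. Our lower bounds use only Gaussian arms $\mathcal N(\mu_i,I)$.

**Optimality** When the optimal pair $\{i^*,j^*\}$ is unique, set
$$\Delta_i^*:=\|\mu_{i^*}-\mu_{j^*}\|-\max_{j\ne i}\|\mu_i-\mu_j\|,\qquad HP:=\sum_{i\notin\{i^*,j^*\}}(\Delta_i^*)^{-2}.$$

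**Best-Arm Identification Framework** An algorithm pulls arms adaptively, stops after $\tau$ pulls, and recommends a pair. It is *$\delta$-correct* if, on every instance, it stops and recommends a non-optimal pair with probability at most $\delta$.

For Gaussian arms, it is equivalent to require this only on instances with a unique optimum. Indeed, pushing both members of an optimal pair slightly apart breaks all ties, and finite-horizon probabilities are continuous in the means.

**Efficiency** A family of seminorms is *polynomial-time* if $\|x\|$ can be computed to $p$ bits in time polynomial in $d$, $p$ and the length of the rational input $x$.

An algorithm is *efficient* if its first $n$ rounds can be carried out by a randomized circuit of size polynomial in $d$, $K$, $n$, $\log(1/\delta)$ and the length of the observations, which it reads to polynomial precision. Efficient estimators are defined in the same way. Circuits may be non-uniform, so our lower bounds allow unlimited preprocessing of the norm. Our efficient upper bounds use uniform algorithms.

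Gaussian samples can be generated to such precision with total variation error $2^{-d}$. We omit this error, as well as rounding errors that only affect constants.

**Assumption 2.2.** *There is a one-way function secure against polynomial-size circuits.*

By Håstad et al. (1999), this gives polynomial-time maps $G:\{0,1\}^{k/2}\to\{0,1\}^{2k}$ whose output on a uniform seed is *indistinguishable* from uniform. That is, every polynomial-size circuit family has advantage $k^{-\omega(1)}$.

## 3 ALGORITHM

We first separate elimination from distance estimation. A *$\kappa$-estimator* takes any even number $n\ge2$ of observations from an arm with mean $x$ and returns $\widehat N$ such that
$$\mathbb E\big|\widehat N-\|x\|\big|\le\sqrt{\kappa/n}.$$
Applied to the differences of two arms divided by $\sqrt2$, and then rescaled, it estimates their distance with mean error at most $\sqrt{2\kappa/n}$.

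**Algorithm 1** (input: $\delta$ and a $\kappa$-estimator). Let $\mathcal S$ contain all pairs. For $r=1,2,\dots$, while $|\mathcal S|>1$:

1. Let $L_r$ be the least odd integer above $8\log(K^2r^2/\delta)$, and let $\epsilon_r=4\sqrt{2\kappa/2^r}$.
2. From each arm that appears in $\mathcal S$, draw $L_r$ fresh batches of size $2^r$.
3. Estimate the distance of each pair in $\mathcal S$ by the median of its $L_r$ batch estimates.
4. Delete the pairs whose estimate is more than $2\epsilon_r$ below the largest one.

Return the remaining pair.

**Lemma 3.1.** *Algorithm 1 is $\delta$-correct. If the optimal pair is unique, then with probability at least $1-\delta$,*
$$\tau=O\Big((K+\kappa HP)\log\frac{K\log(4+\kappa HP)}{\delta}\Big).$$

In the upper bounds below, $\widetilde O$ hides this logarithm.

### 3.1 Efficient Implementation

**Lemma 3.2.** *The seminorm of the sample mean is an $O(W^2)$-estimator. With probability $1-\delta$, a constant-factor approximation of $W$ can be computed from $O(\log(2/\delta))$ evaluations of the seminorm.*

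Lemmas 3.1 and 3.2 are standard. They provide the efficient benchmark for the rest of the paper.

### 3.2 The Chained Norm

We now construct a norm for which exhaustive search beats this benchmark.

There are constants $A\in\mathbb N$ and $\rho\in(0,1/2)$, and codes $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^{Ak}$, with polynomial-time encoding and polynomial-time correction of any $\rho Ak$ errors (Justesen, 1972; Spielman, 1996; pad to obtain every length). Fix any rational $\lambda\in(1,2]$ with $1-\lambda^{-2}\le\rho/3$, and put $\gamma=\lambda-1$. Note that $\gamma$ can be arbitrarily small.

Let $k$ be even and $m=3Ak$. Identify $\{0,1\}^k$ linearly with the field $\mathbb F_{2^k}$, which can be constructed in polynomial time (Shoup, 1990). For a *state* $u=(u',u'')\in\mathbb F_{2^k}^2$, define
$$\mathsf c(u):=m^{-1/2}\big(\mathbf 1_{Ak},\mathrm{Enc}(u'),\mathrm{Enc}(u'')\big),\qquad \mathrm{Ext}(u):=\text{the first }k/2\text{ bits of }u'u''.$$
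Thus $\mathsf c(u)$ is a unit vector in $\mathbb R^m$.

**Lemma 3.3 (Decoding).** *For every $x\in\mathbb R^m$, at most one state satisfies $\lambda|\langle\mathsf c(u),x\rangle|>\|x\|_2$. If it exists, it can be found in polynomial time.*

For large $d$, choose the largest even $k$ with $m\le\sqrt d$, and let $t=\lfloor d/m\rfloor$. Then $k,t=\Theta(\sqrt d)$ and $tm\ge d/2$. Write $x=(x_0,x_1,\dots,x_t)$, where $x_1,\dots,x_t\in\mathbb R^m$ and $x_0$ holds the remaining coordinates.

The successor of a state is $F(u):=G(\mathrm{Ext}(u))$. For $1\le j\le t+1$, define
$$Q_{j,u}(x):=\sum_{l<j}\|x_l\|_2^2+\lambda^2\sum_{l=j}^{t}\big\langle\mathsf c(F^{l-j}(u)),x_l\big\rangle^2,\qquad N(x):=\max_{j,u}\sqrt{Q_{j,u}(x)}.\tag{1}$$

So $N$ exceeds the Euclidean norm when a suffix of the blocks follows a chain $u,F(u),F^2(u),\dots$ Allowing the chain to start at any block is what makes $N$ computable. An arbitrary input may have corrupted early blocks, and recovering their states from later ones would mean inverting $F$. In (1), however, an optimal chain can always be taken to start at a decodable block.

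**Lemma 3.4 (Evaluation).** *$N$ is a polynomial-time norm, and $\|x\|_2\le N(x)\le\lambda\|x\|_2$.*

### 3.3 Sample Complexity Analysis

There are only $t4^k=2^{O(\sqrt d)}$ chains, so one can afford a union bound over all of them.

**Lemma 3.5.** *$N$ has an $O(\sqrt d)$-estimator.*

For the bandit problem we add a scalar coordinate, which lets us prescribe arbitrary gaps:
$$\|(a,x)\|_\star:=|a|+N(x),\qquad(a,x)\in\mathbb R\times\mathbb R^d.$$

**Theorem 3.6.** *Under Assumption 2.1, the following sample bounds hold with probability $1-\delta$ on instances with a unique optimal pair.*

1. *For every seminorm, a $\delta$-correct algorithm that accesses it only through evaluations uses $\widetilde O(K+W^2HP)$ samples. It is efficient if the seminorm is polynomial-time.*
2. *For $\|\cdot\|_\star$, a $\delta$-correct algorithm uses $\widetilde O(K+\sqrt d\,HP)$ samples.*

## 4 LOWER BOUND

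### 4.1 Efficient Algorithms

A clean block determines the next state. A noisy block reveals almost nothing about the seed of that state. Put $h_0=1/(16A)$.

**Lemma 4.1 (Hiding).** *Let $U$ be a uniform state and $Y\sim\mathcal N(h\,\mathsf c(U),I_m)$, where $0\le h\le h_0\sqrt m$. Let $S$ be an independent uniform element of $\{0,1\}^{k/2}$. Then*
$$\mathrm{TV}\big((Y,\mathrm{Ext}(U)),(Y,S)\big)\le2^{-k/8}.$$

Consider random unit vectors of the form $t^{-1/2}(0,\mathsf c(U_1),\dots,\mathsf c(U_t))$. Call the vector $X^{(0)}$ if the states are independent and uniform. Call it $X^{(1)}$ if $U_1$ is uniform and $U_{l+1}=F(U_l)$.

**Proposition 4.2.** *We have $N(X^{(1)})=\lambda$. For large $d$, $N(X^{(0)})\in[1,1+\gamma/4]$ except with probability $t^24^{-k}$.*

*Under Assumption 2.2, if $n\le\mathrm{poly}(d)$ and $n\theta^2\le h_0^2d/2$, then $n$ samples from $\mathcal N(\theta X^{(0)},I)$ are indistinguishable from $n$ samples from $\mathcal N(\theta X^{(1)},I)$. Here the mean is drawn once and shared by all samples.*

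Let $c_1=h_0^2\gamma^2/32$.

**Theorem 4.3 (Estimation).** *Under Assumption 2.2, fix $C>0$, and let $\epsilon\ge d^{-C}$ and $n\le c_1d/\epsilon^2$. For every efficient estimator, there is an $x$ at which, given $n$ samples from $\mathcal N(x,I)$, it misses $N(x)$ by more than $\epsilon$ with probability at least $1/2-o(1)$.*

*Consequently, estimating $N$ to accuracy $1$ with probability $0.99$ has sample complexity $\Theta(d)$ for efficient estimators and $\Theta(\sqrt d)$ for unrestricted ones.*

**Theorem 4.4 (Identification).** *Under Assumption 2.2, fix $C>0$. Let $3\le K\le d^C$, $e^{-d^C}\le\delta\le1/10$, and $\Delta_3,\dots,\Delta_K\in[d^{-C},1]$. For every efficient $\delta$-correct algorithm for $\|\cdot\|_\star$ and all large $d$, there is a Gaussian instance with optimal pair $\{1,2\}$ and $\Delta_i^*\in[\Delta_i,2\Delta_i]$ for $i\ge3$, on which*
$$\mathbb P\Big(\tau>\frac{c_1}{10}\,d\cdot HP\Big)\ge\frac34.$$

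For this norm, the factor $d$ of `SED` is therefore optimal among efficient algorithms, although Theorem 3.6 reduces it to $\sqrt d$ without that restriction. The hardness is already present with three arms, where the noiseless problem takes three evaluations of the norm.

### 4.2 Arbitrary Seminorms

The next two results need no cryptographic assumption. The first limits how much unrestricted computation can save.

**Theorem 4.5.** *For every nonzero seminorm, there is a three-armed Gaussian instance with $HP=1$ on which every $0.01$-correct algorithm satisfies*
$$\mathbb P\big(\tau\le W^2/(200\sqrt d)\big)<0.99.$$
*Likewise, estimating the seminorm to accuracy $\epsilon$, with probability $0.99$ at every Gaussian mean, requires more than $W^2/(200\epsilon^2\sqrt d)$ samples.*

A *black-box algorithm* may compute without limit, but it learns about the seminorm only through exact evaluations. It must be correct for every seminorm with Lipschitz constant at most $b$.

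**Theorem 4.6.** *Let $W/b$ exceed a sufficiently large absolute constant. For every $0.01$-correct black-box algorithm, there is a four-armed Gaussian instance with $HP\le2$ on which, with probability at least $1/4$, it makes more than $W^2/8192$ pulls or more than $\exp(W^2/(256b^2))$ evaluations.*

## 5 DISCUSSION

Table 1 collects the results.

| Dissimilarity | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| Any seminorm | Unrestricted | $W^2/\sqrt d$ | $W^2$ |
| Any seminorm with $W/b\ge d^{\Omega(1)}$ | Black-box, polynomially many evaluations | $W^2$ | $W^2$ |
| $\Vert\cdot\Vert_\star$ | Unrestricted | $\sqrt d$ | $\sqrt d$ |
| $\Vert\cdot\Vert_\star$ | Efficient (Assumption 2.2) | $d$ | $d$ |

*Table 1: Worst-case factor multiplying $HP$ at constant confidence, up to logarithms.*

### 5.1 All Possible Gaps

Fix a polynomial-time family with $b=\Theta(1)$. Call $a\ge0$ *achievable* if, for all large $d$, some $0.01$-correct algorithm stops with probability at least $0.99$ within
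$$d^a(K+HP)\,\mathrm{polylog}\big(dK(1+HP)\big)$$
rounds on every instance with a unique optimum. The *statistical exponent* $\alpha$ is the infimum of the achievable values. The *computational exponent* $\beta$ is the same infimum over efficient algorithms.

**Theorem 5.1.** *Every such family satisfies*
$$0\le\alpha\le\beta\le\min\{1,\alpha+1/2\}.$$
*Under Assumption 2.2, every rational pair satisfying these inequalities is attained by some family.*

For example, the pair $(0,1/2)$ occurs. A problem can thus be statistically dimension-free and still cost $\sqrt d$ to solve efficiently.

### 5.2 Necessity of the Assumption

A polynomial-time family has a *samplable gap* if there are polynomial-time samplable vectors $X_d\in\mathbb Q^d$, and an efficiently computable $n(d)\le\mathrm{poly}(d)$, with the following property. Given $n(d)$ samples from $\mathcal N(X_d,I)$, for all large $d$:

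- some estimator is within $1$ of $\|X_d\|$ with probability at least $0.99$;
- every efficient estimator is within $3$ with probability at most $0.9$.

**Theorem 5.2.** *A family with a samplable gap exists if and only if Assumption 2.2 holds.*

Hence a samplable gap for any seminorm, however small in terms of samples, implies that another norm has the maximal gap $\sqrt d$.

The norm $N$ is designed for this purpose. We claim no gap for familiar norms such as $\ell_p$ when the algorithm knows their formula. Theorem 5.2 also leaves open whether weaker assumptions yield gaps whose hard means cannot be sampled efficiently.

## 6 RELATED WORKS

**Identification and Norm Estimation** The setting and the index $HP$ are due to Battellani et al. (2024), and Algorithm 1 follows the elimination scheme of Even-Dar et al. (2002). The Euclidean $\sqrt d$ rate and the mixture argument of Theorem 4.5 are classical (Ingster and Suslina, 2003). Rates for $\ell_p$ norms were studied by Lepski et al. (1999), Cai and Low (2011), and Han et al. (2020). Recent work treats Gaussian detection over general sets (Abdalla et al., 2026) and optimal-value estimation in linear bandits (Meisami, 2026). These works concern statistical rates.

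**Statistical–Computational Gaps** Known gaps in Gaussian models typically rest on specific conjectures, such as planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015). Tang et al. (2026) use conjectured detection hardness to show that certain norms are hard to approximate. Our norm is easy to compute, and only noise makes the problem hard. Brukhim et al. (2025) and Kane et al. (2022) prove computational hardness for structured bandits and reinforcement learning.

The closest precedents are in PAC learning. Decatur et al. (2000) obtained sample gaps from one-way functions, using codes that combine error correction with secrecy. See also Servedio (2000), and Blanc et al. (2025) for tradeoffs from NP-hardness. We borrow the idea of hiding information in such a code.

A concept class, however, can exclude malformed encodings. A norm cannot: it must be convex, efficiently computable, and statistically easy at every point of $\mathbb R^d$. If the encoding contained order $d$ truly random bits, the union bound behind Lemma 3.5 would fail. Construction (1) meets all three requirements with $O(\sqrt d)$ random bits.

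**Cryptographic and Geometric Tools** Lemma 4.1 combines the wiretap principle (Wyner, 1975) with a two-source extractor (Chor and Goldreich, 1988). Alternating extraction and pseudorandom expansion comes from leakage-resilient stream ciphers (Dziembowski and Pietrzak, 2008). Theorem 4.6 adapts the device of hiding part of a convex body from an oracle algorithm (Bárány and Füredi, 1987; Brieden et al., 2001).

## 7 CONCLUSION

For efficiently computable dissimilarities, polynomial time costs at most a factor $\sqrt d$ in worst-case sample complexity, up to logarithms. If one-way functions exist, this cost is attained, and the linear dimension dependence of `SED` cannot be improved by any efficient method that covers all such dissimilarities. It remains open to find broad classes of norms with no gap, and to decide whether a naturally occurring norm has one.

## A Proofs

**Proof of Lemma 3.1.** By Markov's inequality, each batch estimate has error above $\epsilon_r$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L_r/8}\le\delta/(K^2r^2)$. Summing over pairs and phases, all medians are $\epsilon_r$-accurate with probability at least $1-\delta$.

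On this event no optimal pair is deleted, and every pair with gap above $4\epsilon_r$ is deleted by phase $r$. So an arm $i\notin\{i^*,j^*\}$ is last pulled no later than the first phase $r_i$ with $2^{r_i}>512\kappa/(\Delta_i^*)^2$. It receives at most $2^{r_i+1}L_{r_i}$ pulls, and $2^{r_i}\le2+1024\kappa/(\Delta_i^*)^2$.

The algorithm stops once all these arms have left. Each optimal arm is therefore pulled no more often than the most-pulled other arm. Summing gives the bound. ∎

**Proof of Lemma 3.2.** We use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If $\xi$ is centered and $\langle g,\xi\rangle$ is $s^2\|g\|_2^2$-subgaussian for all $g$, then for every bounded set $T$,
$$\mathbb E\sup_{g\in T}\langle g,\xi\rangle\le Cs\,\mathbb E\sup_{g\in T}\langle g,Z\rangle.$$
Apply it to the error of the sample mean, with $s^2=1/n$ and $T$ the dual unit ball. The triangle inequality then gives the first claim.

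Next, $\operatorname{Var}\|Z\|\le\pi W^2/2$. By Chebyshev's inequality, the average of 26 independent copies of $\|Z\|$ lies in $[W/2,3W/2]$ with probability at least $3/4$. Take the median of $O(\log(2/\delta))$ such averages. ∎

**Proof of Lemma 3.3.** Suppose $u$ satisfies the inequality. Let $s$ be the sign of $\langle\mathsf c(u),x\rangle$, and let $B=\{p:s\,\mathsf c(u)_px_p\le0\}$. Discarding the coordinates in $B$ and applying Cauchy–Schwarz gives
$$|\langle\mathsf c(u),x\rangle|\le\sqrt{1-|B|/m}\,\|x\|_2.$$
Hence $|B|<(1-\lambda^{-2})m\le\rho Ak<Ak/2$.

The majority sign of the first $Ak$ coordinates of $x$ is therefore $s$. Decoding the signs of the other two parts of $sx$ returns $u'$ and $u''$. This deterministic procedure returns every state that satisfies the inequality, so there is at most one. Its output can be checked directly. ∎

**Proof of Lemma 3.4.** Each $\sqrt{Q_{j,u}}$ is a seminorm bounded by $\lambda\|\cdot\|_2$, and $Q_{t+1,u}=\|\cdot\|_2^2$. So $N$ is a norm with the stated bounds.

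Among the maximizers in (1), take one with the largest $j$. If $j\le t$, then
$$0<Q_{j,u}(x)-Q_{j+1,F(u)}(x)=\lambda^2\langle\mathsf c(u),x_j\rangle^2-\|x_j\|_2^2.\tag{2}$$
Thus $u$ is the state that Lemma 3.3 finds from $x_j$. It suffices to decode each block, evaluate the resulting at most $t$ candidates, and compare them with $\|x\|_2^2$. ∎

**Proof of Lemma 3.5.** Let $y=x+\xi$ and $y'=x+\xi'$ be the means of the two halves of the sample. The components of $\xi$ and $\xi'$ are independent and $s^2$-subgaussian, with $s^2=2/n$. Define the seminorms
$$M_j(x):=\lambda\max_u\Big(\sum_{l=j}^t\langle\mathsf c(F^{l-j}(u)),x_l\rangle^2\Big)^{1/2},\qquad M_{t+1}:=0.$$
Then $N(x)^2=\max_j\{\sum_{l<j}\|x_l\|_2^2+M_j(x)^2\}$. We use the estimator
$$\widehat N:=\Big(\max_j\Big\{\sum_{l<j}\langle y_l,y'_l\rangle+M_j(y)^2\Big\}\Big)_+^{1/2}.$$

Write $N=N(x)$, and define three error terms:
$$e_1:=\frac1N\max_j\Big|\sum_{l<j}\langle x_l,\xi_l+\xi_l'\rangle\Big|,\qquad e_2:=\max_j\Big|\sum_{l<j}\langle\xi_l,\xi'_l\rangle\Big|^{1/2},\qquad e_3:=\max_jM_j(\xi),$$
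with $e_1=0$ if $x=0$. Doob's $L^2$ inequality and $\|x\|_2\le N$ give $\mathbb Ee_1^2\le8s^2$ and $\mathbb Ee_2^4\le4ds^4$.

For fixed $(j,u)$, the projections $\langle\mathsf c(F^{l-j}(u)),\xi_l\rangle$ are independent and $s^2$-subgaussian. Any such variable $V$ satisfies $\mathbb Ee^{V^2/(4s^2)}\le\sqrt2$. Summing over $(j,u)$,
$$\mathbb E\exp\big(e_3^2/(4\lambda^2s^2)\big)\le t\,4^k\,2^{t/2}.$$
Jensen's inequality gives $\mathbb Ee_3^2=O(s^2(k+t))=O(s^2\sqrt d)$. Therefore $e:=e_1+e_2+e_3$ satisfies $\mathbb Ee=O(sd^{1/4})$.

Since $M_j(x)\le N$ and $|M_j(y)-M_j(x)|\le e_3$,
$$|\widehat N^2-N^2|\le e_1N+e_2^2+2e_3N+e_3^2\le2eN+e^2.$$
If $N\ge e$, this gives $|\widehat N-N|\le3e$. If $N<e$, then $\widehat N\le N+e<2e$, and the same bound holds. Hence $\mathbb E|\widehat N-N|=O(d^{1/4}/\sqrt n)$. ∎

**Proof of Theorem 3.6.** For the first claim, combine Lemmas 3.1 and 3.2, spending confidence $\delta/2$ on approximating $W$. For the second, add the plug-in estimate of $|a|$ to the estimator of Lemma 3.5. This is an $O(\sqrt d)$-estimator of $\|\cdot\|_\star$, so Lemma 3.1 applies. ∎

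**Proof of Lemma 4.1.** Given $Y$, the two halves of $U$ are independent. Their posterior probability vectors $p'$ and $p''$ depend on separate parts of $Y$, so they are also independent as random vectors.

Let $a=h/\sqrt m\le h_0$. Let $f_v$ be the density of $\mathcal N(a\,\mathrm{Enc}(v),I)$, and let $\Phi$ be the standard normal distribution function. Bounding the maximum over codewords by the maximum over all sign vectors,
$$\mathbb E\max_vp'_v=2^{-k}\int\max_vf_v\le2^{-k}(2\Phi(a))^{Ak}\le2^{-k}e^{k/16}\le2^{-7k/8}.$$
Since $\|p'\|_2^2\le\max_vp'_v$, we obtain $\mathbb E\|p'\|_2\le2^{-7k/16}$. The same holds for $p''$.

Every nontrivial parity of $\mathrm{Ext}(u)$ has the form $\psi(u'u'')$ for a nonzero $\mathbb F_2$-linear functional $\psi$. The matrix $\big((-1)^{\psi(vv')}\big)_{v,v'}$ has orthogonal rows, so its operator norm is $2^{k/2}$. Given $Y$, each nontrivial parity therefore has bias at most $2^{k/2}\|p'\|_2\|p''\|_2$.

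By Cauchy–Schwarz and Parseval's identity, the conditional law of $\mathrm{Ext}(U)$ is within $2^{k/4}\,2^{k/2}\|p'\|_2\|p''\|_2$ of uniform in $\ell_1$. The expectation of this bound is at most $2^{3k/4-7k/8}=2^{-k/8}$. ∎

**Proof of Proposition 4.2.** We have $Q_{1,U_1}(X^{(1)})=\lambda^2$. By Lemma 3.4, $N(X^{(1)})=\lambda$.

For $x=X^{(0)}$, except with probability $t^24^{-k}$ we have $U_l\ne F^{l-j}(U_j)$ for all $j<l$. Work on this event, and take a maximizer $(j,u)$ with the largest $j$. If $j=t+1$, then $N(x)=1$.

Otherwise, (2) and Lemma 3.3 force $u=U_j$. For $l>j$, the only state that satisfies the inequality of Lemma 3.3 at $x_l$ is $U_l$. Hence
$$\lambda^2\langle\mathsf c(F^{l-j}(u)),x_l\rangle^2\le\|x_l\|_2^2.$$
It follows that $N(x)^2\le1+(\lambda^2-1)/t$, which proves the first part.

For the second part, define hybrids $H_1,\dots,H_t$. In $H_j$, the states $U_1,\dots,U_j$ are independent and uniform, and $U_{l+1}=F(U_l)$ for $l\ge j$. Thus $H_1$ gives $X^{(1)}$ and $H_t$ gives $X^{(0)}$. For $j<t$, let $H_j'$ be the same as $H_j$, except that $U_{j+1}=G(S)$ for a fresh uniform seed $S$.

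The $n$ observations of block $j$ have the sufficient statistic $Y_j\sim\mathcal N(h\,\mathsf c(U_j),I)$, where
$$h=\theta\sqrt{n/t}\le h_0\sqrt{d/(2t)}\le h_0\sqrt m.$$
Under $H_j$, the entire sample is a randomized function of $(Y_j,\mathrm{Ext}(U_j))$. Under $H_j'$, it is the same function of $(Y_j,S)$. By Lemma 4.1, the two sample laws are within $2^{-k/8}$ in total variation.

The hybrids $H_j'$ and $H_{j+1}$ differ only in whether $U_{j+1}$ equals $G(S)$ or is uniform. Given that string, the entire sample can be generated in polynomial time. A distinguisher between these hybrids would therefore break $G$. Because $k=\Theta(\sqrt d)$, summing over the $t-1$ steps leaves a total advantage of $d^{-\omega(1)}$. ∎

**Proof of Theorem 4.3.** Put $\theta=4\epsilon/\gamma$, so that $n\theta^2\le h_0^2d/2$. With probability $1-o(1)$, $N(\theta X^{(0)})\le\theta+\epsilon$, whereas $N(\theta X^{(1)})=\theta+4\epsilon$.

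Thresholding the estimate at $\theta+5\epsilon/2$ gives an efficient test between the two ensembles. By Proposition 4.2, its average error is at least $1/2-o(1)$. The estimator's average failure probability is therefore at least $1/2-o(1)$, and some mean attains this bound.

The two upper bounds follow from Lemmas 3.2 and 3.5 and Markov's inequality. The unrestricted lower bound follows from Theorem 4.5, since $W=\Theta(\sqrt d)$ for $N$. ∎

**Proof of Theorem 4.4.** For later use, we treat the norm $|a|+\omega N(x)$ with $d^{-1/2}\le\omega\le1$. The theorem is the case $\omega=1$.

*Instances.* Put $\theta_i=4\Delta_i/\gamma$, $R=2+12/\gamma$, and $D=2R+2$. Draw independent copies $X_3,\dots,X_K$ of $X^{(0)}$, and set
$$\mu_1=(0,0),\qquad\mu_2=(D,0),\qquad\mu_i=\big(D-\theta_i-2\Delta_i,\ \theta_iX_i/\omega\big)\quad(i\ge3).$$
Every arm $i\ge3$ is within distance $R$ of arm 2. Hence all pairs that avoid arm 1 have distance at most $D-2$. Moreover,
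$$\|\mu_i-\mu_1\|=D-2\Delta_i+\theta_i\big(N(X_i)-1\big).\tag{3}$$

By Proposition 4.2, with probability $1-o(1)$ the instance is *good*: its unique optimal pair is $\{1,2\}$, and $\Delta_i^*\in[\Delta_i,2\Delta_i]$ for all $i\ge3$. If one $X_i$ is replaced by $X^{(1)}$, then (3) becomes $D+2\Delta_i$, and $\{1,2\}$ is not optimal.

*One arm.* Put $n_i=c_1\omega^2d/\Delta_i^2$ and $T=\sum_{i\ge3}n_i\le\mathrm{poly}(d)$. Let $\tau_i$ count the pulls of arm $i$. Let $\mathcal E$ be the event that the algorithm stops by round $T/10$ and recommends $\{1,2\}$. Probabilities below include the draw of the instance. We claim that, uniformly in $i\ge3$,
$$\mathbb P(\mathcal E,\ \tau_i\le n_i)\le\delta+o(1).\tag{4}$$

Consider a circuit that receives $\lfloor n_i\rfloor$ samples from $\mathcal N(\theta_iX/\omega,I)$. It uses them as the vector parts of the observations of arm $i$, and it generates everything else itself. It runs the algorithm for at most $T/10$ rounds, and rejects if the supplied samples run out. It accepts exactly when the algorithm recommends $\{1,2\}$.

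This circuit has polynomial size. If $X=X^{(0)}$, its acceptance probability is the left side of (4). If $X=X^{(1)}$, it is at most $\delta$, by correctness. Finally, $n_i(\theta_i/\omega)^2=h_0^2d/2$, so Proposition 4.2 gives (4). The bound is uniform because a non-uniform circuit can use the worst index $i$ for each $d$.

*All arms.* By (4),
$$\frac T{10}\,\mathbb P(\mathcal E)\ \ge\ \mathbb E[\tau\mathbf 1_{\mathcal E}]\ \ge\ \sum_{i\ge3}n_i\,\mathbb P(\mathcal E,\tau_i>n_i)\ \ge\ T\big(\mathbb P(\mathcal E)-\delta-o(1)\big).$$
So $\mathbb P(\mathcal E)\le10\delta/9+o(1)$. On good instances, any other recommendation has probability at most $\delta$. Therefore
$$\mathbb P(\tau\le T/10)\le19\delta/9+o(1)<0.22$$
for large $d$. Some good instance thus has $\mathbb P(\tau\le T/10)\le1/4$. On that instance, $T\ge c_1\omega^2d\cdot HP$. ∎

**Proof of Theorem 4.5.** Choose $v$ with $\|v\|=1$. The instance $(-v,v,0)$ has $HP=1$. Let $n=\lfloor W^2/(200\sqrt d)\rfloor$, and suppose that $\mathbb P(\tau\le n)\ge0.99$ on this instance. Then the event $\mathcal E$ of recommending $\{1,2\}$ by round $n$ has probability at least $0.98$.

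Now replace the third mean by $\xi=5Z/W$. The Paley–Zygmund inequality gives
$$\mathbb P(\|\xi\|\ge5/2)\ge\frac1{4(1+\pi/2)}>0.097.$$
On this event $\max_\pm\|\xi\pm v\|\ge\|\xi\|>2$, so $\{1,2\}$ is not optimal. Under the mixture, $\mathbb P(\mathcal E)\le1-0.99\cdot0.097<0.91$.

On the other hand, the sufficient statistic of $n$ pulls of arm 3 has law $\mathcal N(0,I)$ in the first case and $\mathcal N(0,(1+h)I)$ in the second, where $h=25n/W^2\le1/(8\sqrt d)$. The divergence of the second law from the first is $\frac d2(h-\log(1+h))\le dh^2/4$. Pinsker's inequality bounds their total variation by $h\sqrt{d/8}<0.05$, a contradiction.

For estimation, compare the means $0$ and $\epsilon\xi$, and take $\mathcal E=\{\widehat N\le\epsilon\}$. The same calculation applies with $h=25n\epsilon^2/W^2$. ∎

**Proof of Theorem 4.6.** Put $n=\lfloor W^2/8192\rfloor$ and $q=\exp(W^2/(256b^2))$. In this proof, $o(1)$ refers to $W/b\to\infty$.

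Fix $v$ with $\|v\|=2$, draw $\xi=4Z/W$, and use the means $(\xi,-\xi,v,-v)$. By Gaussian concentration, $\|\xi\|\ge3$ with probability $1-o(1)$. In that case $\{1,2\}$ is optimal and all gaps are at least one, so $HP\le2$.

Define a second seminorm,
$$\|x\|':=\inf_{s\in\mathbb R}\big(\|x-s\xi\|+|s|\big).$$
It is at most $\|\cdot\|$, so it is also $b$-Lipschitz, and $\|\xi\|'\le1$. Let $g_x$ be the subgradient of $\|\cdot\|$ at $x$ with the least Euclidean length. Since $\|x-s\xi\|\ge\|x\|-|s|\,|\langle g_x,\xi\rangle|$,
$$|\langle g_x,\xi\rangle|\le1\quad\Longrightarrow\quad\|x\|'=\|x\|.\tag{5}$$

Run the algorithm with the original seminorm, and cut it off at $n$ pulls and $q$ evaluations. Condition on the first $n$ observations of each arm and on the algorithm's randomness. This fixes all its queries.

The posterior of $\xi$ is Gaussian, with some mean $\widehat\xi$ and covariance at most $(16/W^2)I$. Unconditionally, $\widehat\xi$ is a centered Gaussian vector with covariance $\frac{16}{W^2}\frac h{1+h}I$, where $h=32n/W^2\le1/256$. Thus $\mathbb E\|\widehat\xi\|\le1/4$, and $\mathbb P(\|\widehat\xi\|>1/2)\le1/2$.

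For $x=v$ and for each query $x$, we have $|\langle g_x,\widehat\xi\rangle|\le\|\widehat\xi\|$. Since $\|g_x\|_2\le b$, we also have
$$\mathbb P\big(|\langle g_x,\xi-\widehat\xi\rangle|>1/2\big)\le2e^{-W^2/(128b^2)}.$$
By a union bound, with probability at least $1/2-o(1)$ the premise of (5) holds at $v$ and at every query.

On this event, the truncated runs with the two seminorms coincide. Also $\|2\xi\|'\le2<4=\|2v\|'$, so $\{1,2\}$ is not optimal for $\|\cdot\|'$. Correctness for $\|\cdot\|'$ shows that the original run recommends $\{1,2\}$ within both budgets with probability at most $0.51+o(1)$.

Correctness for $\|\cdot\|$ then shows that it stops within both budgets with probability at most $0.52+o(1)$. For some $\xi$ with $\|\xi\|\ge3$, this probability is at most $3/4$. ∎

**Proof of Theorem 5.1.** Let $\zeta=\limsup_d\log_dW^2\in[0,1]$. Theorem 3.6 gives $\beta\le\zeta$, and Theorem 4.5 gives $\alpha\ge\zeta-1/2$. The inequalities follow.

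For the converse, we need a norm that is statistically hard. Choose the largest even $k$ with $m=3Ak\le d$, so that $m\ge d/2$ for large $d$. For $z=(z_0,z_1)\in\mathbb R^{d-m}\times\mathbb R^m$, define
$$N'(z)^2:=\|z_0\|_2^2+\max\Big\{\|z_1\|_2^2,\ \lambda^2\max_{u:\,\mathrm{Ext}(u)_1=1}\langle\mathsf c(u),z_1\rangle^2\Big\}.$$
By Lemma 3.3, $N'$ is a polynomial-time norm between $\|\cdot\|_2$ and $\lambda\|\cdot\|_2$.

Let $V^{(s)}=(0,\mathsf c(U))$, where $U$ is uniform conditioned on $\mathrm{Ext}(U)_1=s$. Lemma 3.3 gives $N'(V^{(0)})=1$, and clearly $N'(V^{(1)})=\lambda$.

Suppose $n\theta^2\le h_0^2d/2$. By Lemma 4.1, the pair formed by the observations and the bit $\mathrm{Ext}(U)_1$ is within $2^{-k/8}$ of the pair formed by the observations and an independent fair bit. Conditioning on the bit, the laws of $n$ samples with means $\theta V^{(0)}$ and $\theta V^{(1)}$ are within $O(2^{-k/8})$ in total variation. Hence the proof of Theorem 4.4 applies to $N'$ for all algorithms, efficient or not.

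Given a rational pair $(\alpha,\beta)$ in the region, consider the norm on $\mathbb R^{2d+1}$ defined by
$$\|(a,x,z)\|:=|a|+d^{(\beta-1)/2}N(x)+d^{(\alpha-1)/2}N'(z).$$
In even dimensions, ignore one extra coordinate. This family is polynomial-time and has $b=\Theta(1)$.

Using plug-in estimators for all three terms gives an efficient $O(d^\beta)$-estimator. Using Lemma 3.5 for the second term instead gives
$$\kappa=O(1+d^{\beta-1/2}+d^\alpha)=O(d^\alpha).$$
Lemma 3.1 yields both upper bounds.

For the lower bounds, take $K=3$ and $\Delta_3=1$ in the proof of Theorem 4.4. With $z=0$ and $\omega=d^{(\beta-1)/2}$, it shows that efficient algorithms need $\Omega(d^\beta)$ pulls. With $x=0$, the norm $N'$, and $\omega=d^{(\alpha-1)/2}$, it shows that all algorithms need $\Omega(d^\alpha)$ pulls. ∎

**Proof of Theorem 5.2.** Suppose Assumption 2.2 holds. Let $X_d=\theta X^{(s)}$ for a fair bit $s$, where $\theta\in[12/\gamma,24/\gamma]$ is chosen to make the entries dyadic. By Lemma 3.5, an even $n=O(\sqrt d)$ suffices for accuracy $1$ with probability $0.99$.

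With probability $1-o(1)$, the values of $N$ for $s=0$ are at least $9$ below its value for $s=1$. By Proposition 4.2, efficient estimators are within $3$ with probability at most $1/2+o(1)$.

For the converse, we use the theorem of Impagliazzo and Luby (1989). One-way functions exist if there is a polynomial-time $f$ with the following property: for every polynomial-size randomized circuit family $I$ and all large input lengths, the pairs $(r,f(r))$ and $(I(f(r)),f(r))$, with $r$ uniform, are at total variation distance above a fixed positive constant.

Given a samplable gap, let $r$ contain the coins used to generate $X_d$ and the noise. Let $f(r)$ be the $n$ observations, truncated to $d$ fractional bits. Inputs are padded in the usual way to cover all lengths.

Resampling each truncated coordinate uniformly in its cell reproduces the exact Gaussian sample up to total variation $O(nd2^{-d})$, for every mean. So some function $g$ of $f(r)$ is within $1$ of $\|X_d\|$ except with probability $0.01+o(1)$.

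Suppose that, for infinitely many $d$, a polynomial-size $I$ achieves distance at most $0.01$. Let $X'_d$ be the vector generated from the coins $I(f(r))$. Then $g(f(r))$ is also within $1$ of $\|X_d'\|$, except with probability $0.02+o(1)$. Hence $\big|\|X_d'\|-\|X_d\|\big|\le2$ with probability at least $0.97-o(1)$.

Evaluating $\|X'_d\|$ to accuracy $1$ now gives an efficient estimator that contradicts the gap. Thus $f$ has the required property, and one-way functions exist. ∎
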